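# Paying for Transmitter CSI: Bounds on the Capacity per Unit Energy of Two-Way Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Two single-antenna terminals are joined by a Rayleigh fading channel of unlimited bandwidth. Neither has channel state information (CSI) in advance. They may signal to each other in any interactive way, and the expected energy of both is counted. The gains have unit variance and an arbitrary covariance $K$ over time, frequency and direction, so reciprocal links are included. We show that at most $\ln T+2\ln\ln(eT)+17$ nats can be conveyed reliably per unit energy, where $T=\sup_t\sum_s|K_{st}|^2\ln(e/|K_{st}|^2)$. Hence the minimum energy per bit, which is zero when CSI is free, is positive whenever $T$ is finite.

The bound is tight to first order in standard models with independent bands and coherence time $\tau\to\infty$. For Gauss–Markov, flat-Doppler and Jakes fading, the capacity per unit energy is $\ln\tau+O(\ln\ln\tau)$. For block fading with independent or reciprocal directions, it is $\ln\tau-2\ln\ln\tau+O(\ln\ln\ln\tau)$.

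## 1 Introduction

We consider a fading channel between two terminals, Alice and Bob. A *slot* $s$ consists of a time, a frequency band and a direction, either forward (Alice to Bob) or backward. Its input and output are related by
$$y_s=h_sx_s+n_s. \tag{1}$$
The noises are i.i.d. $\mathcal{CN}(0,1)$. The gains are independent of the noise and jointly circularly symmetric Gaussian, with unit variance and covariance $K_{st}=\mathbb E[h_s\bar h_t]$. The terminals know $K$ but not the gains.

Alice holds one of $M$ equally likely messages, and each terminal has its own local randomness. A *protocol* uses finitely many times and bands, with no limit on their number. Each input may be any function of what its sender holds and has received at earlier times. Both terminals may send at once. The cost is
$$\mathcal E=\mathbb E\sum_s|x_s|^2,$$
summed over both directions. As in [7], the *capacity per unit energy* $C$ is the supremum of $\liminf(\ln M)/\mathcal E$ over sequences of protocols with $M\to\infty$ and vanishing error probability at Bob. The minimum energy per bit is $(\ln2)/C$.

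With no transmitter CSI and no backward signal, a wideband fading channel carries one nat per unit energy [5, 6]. With free CSI at both ends, the transmitter can pick the best of many bands, and the capacity per unit energy is infinite [2, 8]. Borade and Zheng [1] proposed an orthogonal code that exploits such choices using CSI at the transmitter alone. One of their reasons was that CSI takes energy to obtain, and their code needs little of it. This raises the question of how much of the unbounded gain survives once the CSI is paid for.

Earlier work gives achievable rates. For block fading of length $\tau$, training yields about $\ln\tau$ nats per unit energy [2], and related schemes are analyzed in [3, 4]. These papers charge for pilots but not for feedback. Chen [9] proves a converse for noncoherent feedback channels as the number of antennas grows. We know of no published bandwidth-independent upper bound on $C$ for fading with memory, even for blocks of length two.

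Counting pilots cannot give such a bound. Suppose that the blocks have length two and that Alice sees Bob's outputs for free. Divide $W$ bands into groups of a fixed large size, one group per message. Alice probes only her own group and then, in the manner of [1], sends a pulse of energy $(\ln W)/\gamma$ on its best band. If that band has $|h|^2>\gamma$, the pulse stands out from the noise. The pilots are negligible as $W\to\infty$, so she sends about $\gamma$ nats per unit energy, for any $\gamma$. A converse must therefore show that Alice cannot cheaply learn about a band while Bob remains unaware of her interest in it.

We prove this for all protocols. The bound depends on the fading only through the *coherence number*
$$T=\sup_t\sum_s|K_{st}|^2\ln\frac{e}{|K_{st}|^2}\ \ge1, \tag{2}$$
where terms with $K_{st}=0$ are zero. Roughly, $T$ counts the slots whose gains resemble a given one. The results are as follows.

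- For every covariance with finite $T$, we have $C\le\ln T+2\ln\ln(eT)+17$.
- For i.i.d. bands and block fading, with the two directions independent or identical, $C=\ln\tau-2\ln\ln\tau+O(\ln\ln\ln\tau)$.
- For i.i.d. bands and a broad class of stationary fading processes with coherence time $\tau$, $C=\ln\tau+O(\ln\ln\tau)$.

The converse borrows several known tools. The product structure of transcripts and their information cost come from communication complexity [11]. The intuition is that of the privacy trade-off for the index problem [12]. Changing one parameter under adaptive sampling is familiar from bandit lower bounds [13], and bounding information with an auxiliary output law is the duality method of [14]. The new step is to leave a small part of each receiver's noise out of the transcript. What the transcript reveals about that part measures where the receiver is paying attention.

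Section 2 gives the coding scheme. Section 3 proves the converse and the asymptotic formulas. Section 4 discusses the definition of $T$ and what remains open.

## 2 Probing scheme

The scheme follows the training schemes of [2, 3], but it probes in two rounds and pays for its feedback. Let $\tau$ be a large integer and $\lambda=\ln\tau$. Assume that the bands are i.i.d. and that the forward gains $h_k[i]$ of band $k$ satisfy
$$\mathbb E|h_k[i]-h_k[1]|^2\le\lambda^{-2},\qquad 1\le i\le\tau. \tag{3}$$
Nothing is assumed about the correlation between the two directions.

A frame uses three disjoint sets of $N=\lfloor\tau/(\lambda^2\ln\lambda)\rfloor$ bands. Call an output *loud* if $|y|^2>9\ln\lambda$.

1. At time 1, Alice sends a pilot of energy $32(\ln\lambda)/\lambda$ in every band of the first set.
2. For each loud output, Bob sends a pulse of energy $\lambda^2$ in the corresponding band of the second set.
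3. For each loud output that she receives, Alice sends the pilot $x=\lambda$ in the corresponding band of the first set. Bob finds the band $J$ with the largest output $y_J$ and puts $\hat h=y_J/\lambda$.
4. Bob sends a pulse of energy $\lambda^3$ in band $J$ of the third set. Alice estimates $J$ by the position of her largest output.
5. At times $5,\dots,\tau$, Alice sends data symbols in the estimated band of the first set.

Frames on disjoint bands form a memoryless channel from the data symbols to Bob's observations. By the coding theorem, it suffices to compare the mutual information and the energy of one frame. Take the data symbols i.i.d. $\mathcal{CN}(0,\lambda^{-2})$.

First consider the energy. An output in step 1 has variance at most 2, so it is loud with probability at most $\lambda^{-9/2}$. Pure noise is loud with probability $\lambda^{-9}$. Steps 1–4 therefore cost $O(N\ln\lambda/\lambda)+\lambda^3=O(\tau/\lambda^3)$, and the frame costs
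$$\frac{\tau-4}{\lambda^2}\,\bigl(1+O(1/\lambda)\bigr). \tag{4}$$

Next let $g^*=\max_k|h_k[1]|^2$ over the first set. As the maximum of $N$ independent unit exponentials, it has mean $\sum_{j\le N}1/j$ and variance less than 2. Let $G$ be the event that all of the following hold. Each line gives the probability that it is the first to fail.

- We have $\lambda/2\le g^*\le2\lambda$. By Chebyshev's inequality, this fails with probability $O(\lambda^{-2})$.
- The best band is loud in step 1. Its signal amplitude is at least $4\sqrt{\ln\lambda}$, so this fails with probability at most $1/\lambda$.
- Bob's pulse for that band is loud in step 2. This fails with probability at most $9\lambda^{-2}\ln\lambda$.
- All noises in step 3 have $|n|^2\le2\lambda$, and $|h_k[i]-h_k[1]|^2\le3/\lambda$ throughout the first set for all $i\le\tau$. By (3), this fails with probability at most $Ne^{-2\lambda}+N\tau e^{-3\lambda}\le2/\tau$.
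- Alice recovers $J$. Comparing each $|y|^2$ with $2\lambda$ shows that this fails with probability at most $2\lambda^{-2}+Ne^{-2\lambda}$.

Thus $P(G)=1-O(1/\lambda)$. The variance bound then gives $\mathbb E[g^*;G]\ge\ln N-O(1)$.

On $G$, both the best band and band $J$ received the second pilot. Hence $|\hat h|=\sqrt{g^*}+O(\lambda^{-1/2})$, and every $h_J[i]$ is within $O(\lambda^{-1/2})$ of $\hat h$. Given $G$ and Bob's pilot observations, $h_J[i]$ therefore has variance at most 1 and a mean whose squared modulus is $g^*+O(1)$.

We use the standard bound [10]: if a gain has mean $\mu$ and variance $\sigma^2$, an independent Gaussian input of power $p$ yields at least $\ln\bigl(1+p|\mu|^2/(1+p\sigma^2)\bigr)$ nats. These lower bounds add over independent inputs. The event $G$ is independent of the data and of the noise in step 5, and revealing it to Bob changes the information by at most $\ln2$. So one frame carries at least
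$$(\tau-4)\,\mathbb E\!\left[\ln\!\left(1+\frac{g^*-O(1)}{\lambda^2+1}\right);G\right]-\ln2\ \ge\ \frac{\tau-4}{\lambda^2}\bigl(\ln N-O(1)\bigr)$$
nats. Dividing by (4) proves the following.

**Theorem 1.** *If the bands are i.i.d. and (3) holds, then for large $\tau$*
$$C\ge\ln\tau-2\ln\ln\tau-\ln\ln\ln\tau-O(1),$$
*with an absolute implied constant.*

## 3 Capacity per unit energy with interaction

We now bound what any protocol can do.

**Theorem 2.** *For the channel (1) with any covariance whose coherence number $T$ is finite,*
$$C\le\ln T+2\ln\ln(eT)+17.$$

For the asymptotic formulas, let the bands be i.i.d. and let both directions have the same covariance in time. Let the covariance between the directions be $r$ times the covariance within a direction, with $0\le r\le1$. Thus $r=0$ means independent links and $r=1$ means a reciprocal link.

**Theorem 3.** *In this setting, the following hold as $\tau\to\infty$.*

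*(a) Suppose the gains are constant on blocks of $\tau$ times and independent between blocks, and $r\in\{0,1\}$. Then*
$$\ln\tau-2\ln\ln\tau-\ln\ln\ln\tau-O(1)\ \le\ C\ \le\ \ln\tau-2\ln\ln\tau+7.$$

*(b) Suppose the covariance between times $i$ and $i'$ is $\rho((i-i')/\tau)$ for a fixed correlation function $\rho$. Assume that $|1-\rho(u)|=O(|u|^b)$ at zero and $|\rho(u)|=O(|u|^{-a})$ at infinity, with $b>0$ and $a>1/2$, or else that $\rho$ is the Jakes function $J_0$. Then, for every $r$,*
$$C=\ln\tau+O(\ln\ln\tau).$$

Part (b) includes Gauss–Markov fading, $\rho(u)=e^{-|u|}$, and the flat Doppler spectrum, $\rho(u)=(\sin u)/u$. Both theorems will be deduced from inequality (12) below.

### 3.1 Splitting the noise

Fix a protocol of finite cost. All sums below run over its slots. Fix $\gamma\ge4$ and put $\delta=1/\gamma$. Multiply all inputs and outputs by $\sqrt{1+\delta}$. The cost becomes $\mathcal E'=(1+\delta)\mathcal E$, and the channel can be written as
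$$v_s=h_sx_s+z_s,\qquad y_s=v_s+\sqrt\delta\,w_s,$$
with all $z_s,w_s$ i.i.d. $\mathcal{CN}(0,1)$. Write $\varphi$ for their density.

Let $A$ consist of Alice's message, her local randomness and the $w_s$ of all slots that she receives. Let $B$ consist of Bob's local randomness and the $w_s$ of all slots that he receives. The *transcript* $\Pi_i$ consists of all the gains $h$ and the $v_s$ of all slots before time $i$. Write $\Pi$ for the complete transcript. It serves only in the analysis and is not given to the terminals.

Alice's inputs are functions of $A$ and earlier $v$'s, and Bob's are functions of $B$ and earlier $v$'s. Given $(A,B,h)$, the $v$'s before time $i$ have density $\prod_s\varphi(v_s-h_sx_s)$. The forward factors do not involve $B$, and the backward factors do not involve $A$. Since $A$, $B$ and $h$ are independent,
$$A\text{ and }B\text{ are conditionally independent given }\Pi_i,\text{ and given }\Pi. \tag{5}$$

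Put $\mathcal I=I(A,B;\Pi)$. It is finite, because
$$\mathcal I\le\sum_s\mathbb E\ln\bigl(1+|h_s|^2\,\mathbb E[|x_s|^2\mid h]\bigr)\le\sum_s\bigl(1+\mathbb E|x_s|^2\bigr).$$
By (5), $I(A;B,\Pi)=I(A;\Pi)\le\mathcal I$. For error probability $\epsilon$, Fano's inequality gives
$$(1-\epsilon)\ln M\le\mathcal I+\ln2. \tag{6}$$
It remains to bound $\mathcal I$. This problem is symmetric in the two terminals.

### 3.2 Watched slots

Partition the slots into *cells* of $m$ slots each, so that the slots of a cell $c$ share a band, a direction and a gain $h_c$. For general fading we take $m=1$, and for block fading $m=\tau$. Definitions and proofs are given for forward cells. For backward cells, exchange the terminals.

For a fixed cell $c$, write
$$g=|h_c|^2,\qquad K_s=\mathbb E[h_s\bar h_c],\qquad k_s=|K_s|^2,\qquad F_c=\sum_sk_s\ln(e/k_s)\,|x_s|^2.$$
Thus $F_c$ is a weighted sum of the energy that both terminals spend near $c$.

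For an integer $\ell\ge1$, let $\mathcal N_\ell$ be the set of forward slots with $k_s\ge e^{-\ell}$. It contains $c$. Consider a slot $t\in c$ at time $i$. Let $\nu$ be the conditional law of $(w_s)_{s\in\mathcal N_\ell}$ given $\Pi_i$, and let $\nu_0$ be its unconditional Gaussian law. Put
$$V_t=\sum k_s|x_s|^2+\Bigl|\sum\overline{K_sx_s}\,z_s\Bigr|^2,$$
with both sums over the backward slots before time $i$. Since $z_s=v_s-h_sx_s$, this is a function of $(B,\Pi_i)$. Say that $t$ is *watched at level $\ell$* if
$$D(\nu\|\nu_0)+\mathbb E[V_t\mid\Pi_i]>e^{-3\ell}.$$
This event is determined by $\Pi_i$. The first term measures whether Bob has reacted to what he received near $t$. The second measures whether he has transmitted near $t$.

**Lemma 4.** *The expected number of slots watched at level $\ell$ is at most $2Te^{4\ell}(\mathcal I+\mathcal E')$.*

*Proof.* Order the slots arbitrarily. The $w_s$ are independent, so the chain rule gives, as in Shearer's inequality,
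$$\mathbb E\,D(\nu\|\nu_0)\le I(w_{\mathcal N_\ell};\Pi)\le\sum_{s\in\mathcal N_\ell}I(w_s;\Pi\mid w_{<s}).$$
By (2), a given $s$ belongs to the sets $\mathcal N_\ell$ of at most $Te^\ell$ slots $t$. The sum of the left side over $t$ is therefore at most $Te^\ell I(w;\Pi)\le Te^\ell\mathcal I$.

Orthogonality of martingale increments gives $\mathbb EV_t\le2\sum_sk_s\mathbb E|x_s|^2$, so $\sum_t\mathbb EV_t\le2T\mathcal E'$. Markov's inequality completes the proof. ∎

### 3.3 Changing one gain

Call the cell $c$ *strong* if $g>\gamma$. For a slot $t$ of a strong cell, let $\ell_t$ be the least integer $\ell\ge g$ at which $t$ is watched, or $\infty$ if there is none. Define
$$R_t=g\sum_{s\in c,\ s\text{ not later than }t}|x_s|^2,\qquad R_c=g\sum_{s\in c}|x_s|^2,\qquad Z_c=\max_{t\in c}\min(R_t,\ell_t).$$
The variable $Z_c$ is large when much energy arrives in a cell that is hardly watched. This is what happens in the example of Section 1.

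For any fixed vector of gains $h$, let $P_h$ be the law of $(A,B,v)$ when the protocol runs with these gains, and let $\mathbb E_h$ be its expectation. The next lemma says that a protocol which profits from a strong cell must spend energy near that cell also when its gain is weak.

**Lemma 5.** *Fix gains $h$ for which $c$ is strong. Let $\tilde h_s=h_s+dK_s$, where $|d|^2\le4g$. Then*
$$\mathbb E_h\min(R_c,1)\le10g\,\mathbb E_{\tilde h}F_c,\qquad \mathbb E_hZ_c\le260g^2\,\mathbb E_{\tilde h}F_c.$$

*Proof.* The number $g$ stays fixed throughout, whichever gains are used to run the protocol.

*Step 1: a general comparison.* For any gains $h',h''$ and any random variable $u\in[0,1]$,
$$\mathbb E_{h'}u\le2\,\mathbb E_{h''}u+2\sum_s|h'_s-h''_s|^2\,\mathbb E_{h''}|x_s|^2. \tag{7}$$
To see this, let $\Lambda=dP_{h'}/dP_{h''}$. The elementary inequality $\Lambda\le2\ln2+2(\Lambda-1-\ln\Lambda)$ gives $u\Lambda\le2u+2(\Lambda-1-\ln\Lambda)$. Under $P_{h''}$, the last bracket has mean $D(P_{h''}\|P_{h'})$. By the chain rule, this divergence is the sum in (7).

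Taking $h'=h$, $h''=\tilde h$ and $u=\min(R_c,1)$ proves the first claim.

*Step 2: moving a change of gain into the noise.* Fix an integer $\ell\ge g$. Put $\theta=\delta\ell/(4g)$ and
$$U=\Bigl\{\sum_{s\in\mathcal N_\ell}k_s|x_s|^2>\theta\Bigr\}.$$
Let $h^*$ equal $h$ on the forward slots outside $\mathcal N_\ell$, and $\tilde h$ on all other slots. We will show that
$$P_h(Z_c>\ell)\le30\,P_{h^*}(U). \tag{8}$$

For $s\in\mathcal N_\ell$, put $\Delta_s=dK_sx_s/\sqrt\delta$ if the sum defining $U$, taken up to and including the time of $s$, is at most $\theta$. Otherwise put $\Delta_s=0$. Then $\sum_s|\Delta_s|^2\le\ell$. Define
$$L_i=\exp\sum_{s\in\mathcal N_\ell}\bigl(2\Re(\bar\Delta_sw_s)-|\Delta_s|^2\bigr),$$
$$L_i'=\exp\sum_{s\text{ backward}}\bigl(2\Re(\overline{dK_sx_s}\,z_s)-|dK_sx_s|^2\bigr),$$
with both sums restricted to slots before time $i$.

Each shift is determined before the noise at its time is drawn. Hence $L_iL_i'$ is a martingale of mean one under $P_h$, in the filtration generated by the message, the local randomness and the noises before time $i$. Let $LL'$ be its final value.

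Reweighting $P_h$ by $LL'$ shifts $w_s$ by $\Delta_s$ in $\mathcal N_\ell$, and shifts $z_s$ by $dK_sx_s$ in the backward slots. The outputs $y_s$ then evolve exactly as they do with gains $h^*$, until the sum defining $U$ exceeds $\theta$. Consequently
$$P_{h^*}(U)=\mathbb E_h[1_U\,LL'].$$

Let $H_t$ be the event that $t$ is the first slot of $c$ which has $R_t>\ell$ and is not watched at level $\ell$. These events are disjoint, their union contains $\{Z_c>\ell\}$, and each is contained in $U$. Also, $H_t$ is determined before the noise at the time $i(t)$ of $t$ is drawn. The martingale property gives
$$P_{h^*}(U)\ge\sum_{t\in c}\mathbb E_h\bigl[1_{H_t}L_{i(t)}L'_{i(t)}\bigr]. \tag{9}$$

*Step 3: the likelihood ratio at an unwatched slot.* Fix $t$, put $i=i(t)$, and condition on $(A,\Pi_i)$. This determines $H_t$ and all the shifts $\Delta_s$ occurring in $L_i$. By (5), $B$ keeps its conditional law given $\Pi_i$ alone. In particular, $w_{\mathcal N_\ell}$ has law $\nu$. On $H_t$ we have
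$$D(\nu\|\nu_0)\le e^{-3\ell},\qquad P(4gV_t>1\mid A,\Pi_i)\le4\ell e^{-3\ell}.$$

With the shifts now fixed, suppose for a moment that $w_{\mathcal N_\ell}$ had law $\nu_0$. After reweighting by $L_i$, the variable $\ln L_i$ would be Gaussian with mean at most $\ell$. Therefore
$$\mathbb E_{\nu_0}\min(L_i,e^\ell)\ge\mathbb E_{\nu_0}[L_i;\ \ln L_i\le\ell]\ge\tfrac12.$$
By Pinsker's inequality, replacing $\nu_0$ by $\nu$ lowers the left side by at most $e^\ell\sqrt{e^{-3\ell}/2}$.

The inequality $2a\le1+a^2$ gives $\ln L_i'\ge-1-|d|^2V_t$. So $L_i'\ge e^{-2}$ whenever $4gV_t\le1$. Since $\ell\ge4$, on $H_t$ we obtain
$$\mathbb E_h[L_iL_i'\mid A,\Pi_i]\ \ge\ e^{-2}\Bigl(\frac12-\frac{e^{-\ell/2}}{\sqrt2}-4\ell e^{-2\ell}\Bigr)\ \ge\ \frac1{30}.$$
Together with (9), this proves (8).

*Step 4: summing over levels.* Apply (7) to $h'=h^*$, $h''=\tilde h$ and $u=1_U$. With (8), this gives
$$P_h(Z_c>\ell)\le60\,P_{\tilde h}\Bigl(\sum_sk_s|x_s|^2>\frac{\delta\ell}{4g}\Bigr)+240g\sum_{s:\,k_s<e^{-\ell}}k_s\,\mathbb E_{\tilde h}|x_s|^2.$$
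Sum over the integers $\ell\ge g$. The first terms total at most $(240g/\delta)\,\mathbb E_{\tilde h}\sum_sk_s|x_s|^2$. In the second terms, a slot $s$ appears at most $\ln(1/k_s)$ times. The whole sum is therefore at most $(240g/\delta)\,\mathbb E_{\tilde h}F_c$.

Finally,
$$Z_c\le2g\min(R_c,1)+\sum_{\ell\ge g}1\{Z_c>\ell\}.$$
The first claim and $1/\delta\le g$ now give the second claim. ∎

### 3.4 Bounding the information

For every conditional density $Q(v\mid h)$,
$$\mathcal I\le\mathbb E\ln\frac{\prod_s\varphi(v_s-h_sx_s)}{Q(v\mid h)}. \tag{10}$$
We define $Q$ by generating the $v$'s in time order. A cell that is not strong produces outputs with density $\varphi$. A strong cell also starts with $\varphi$. Just before its slot $t$, if it has not yet switched, it switches with probability $\alpha_t=e^{-6\ell_t}$. From then on it produces i.i.d. $\mathcal{CN}(0,g/\gamma)$ outputs.

This is a valid law, because $\alpha_t$ depends only on $h$ and the earlier $v$'s. Its density is a product over cells. The factor of a strong cell is a sum over the possible switching times, including "never".

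A slot in a cell that is not strong contributes $|h_s|^2|x_s|^2$ to (10), in expectation. For a strong cell, keep only the term that switches at the first slot with $R_t>\ell_t$, or never switches if there is no such slot. Whether this switch has occurred by slot $t$ is determined before $z_t$ is drawn, so we may average over each $z_t$ in turn. The contributions are as follows.

- The slots before the switch contribute their received energy. The last of them has $R_t\le\ell_t$, so this is at most $Z_c$.
- The factors $1-\alpha_t$ contribute at most $2\sum_{t\in c}\alpha_t$.
- A switch at $t$ contributes $6\ell_t\le6Z_c$. It can occur only if $R_c>1$.
- Each slot from the switch onward contributes
$$\gamma|x_s|^2+\ln\frac g\gamma-1+\frac\gamma g\ \le\ \gamma|x_s|^2+\frac{(g-\gamma)^2}{2\gamma^2}.$$

Apart from $\gamma\sum_{s\in c}|x_s|^2$ and $2\sum_{t\in c}\alpha_t$, the contribution of a strong cell is therefore at most $7Z_c+\frac{m(g-\gamma)^2}{2\gamma^2}\min(R_c,1)$. By Lemma 5, its conditional mean given $h$ is at most
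$$\Bigl(1820g^2+\frac{5mg(g-\gamma)^2}{\gamma^2}\Bigr)\mathbb E_{\tilde h}F_c. \tag{11}$$

Now take $d=\zeta-h_c$, where $\zeta$ is an independent $\mathcal{CN}(0,1)$ variable conditioned on $|\zeta|\le1$. Then $|d|^2\le4g$. The Gaussian vector $(h_s-K_sh_c)_s$ is independent of $h_c$. Hence $\tilde h$ is independent of $h_c$ and has the law of $h$ conditioned on $|h_c|\le1$, an event of probability $1-1/e>1/1.6$.

Since $g$ is a unit exponential and $\gamma\ge4$,
$$\mathbb E[g^2;\,g>\gamma]\le2\gamma^2e^{-\gamma},\qquad \mathbb E[g(g-\gamma)^2;\,g>\gamma]\le4\gamma e^{-\gamma}.$$
So the expectation of (11) on $\{g>\gamma\}$ is at most $(6000\gamma^2+32m/\gamma)\,e^{-\gamma}\,\mathbb E[F_c;\,|h_c|\le1]$.

For the remaining terms, Lemma 4 gives
$$2\,\mathbb E\sum_t\alpha_t\le4T(\mathcal I+\mathcal E')\sum_{\ell\ge\gamma}e^{-2\ell}\le5Te^{-2\gamma}(\mathcal I+\mathcal E').$$
Altogether,
$$\begin{aligned}\mathcal I\le{}&\sum_s\mathbb E\bigl[\min(|h_s|^2,\gamma)\,|x_s|^2\bigr]+\Bigl(6000\gamma^2+\frac{32m}\gamma\Bigr)e^{-\gamma}\sum_c\mathbb E[F_c;\,|h_c|\le1]\\&+5Te^{-2\gamma}(\mathcal I+\mathcal E').\end{aligned} \tag{12}$$
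Neither the bandwidth nor the duration of the protocol appears in the coefficients.

*Proof of Theorem 2.* Take $m=1$ and $\gamma=\ln T+2\ln\ln(eT)+15$. By (2), $\sum_c\mathbb EF_c\le T\mathcal E'$. Since $\gamma\le15\ln(eT)$, the middle term of (12) is at most $6001\cdot225\,e^{-15}\mathcal E'\le0.42\,\mathcal E'$. Thus
$$\mathcal I\le(\gamma+0.42)\,\mathcal E'+e^{-\gamma}(\mathcal I+\mathcal E').$$
As $\mathcal I$ is finite and $\gamma\ge15$, it follows that $\mathcal I\le(\gamma+\tfrac12)(1+1/\gamma)\mathcal E\le(\gamma+2)\mathcal E$. Now apply (6). ∎

*Proof of Theorem 3.* (a) The lower bound is Theorem 1. For the upper bound, pad the protocol to whole blocks and use the blocks as cells. Then $m=\tau$ and $T\le2\tau$. The quantity $F_c$ is the energy in $c$, together with that in the opposite cell if $r=1$. Hence
$$\sum_c\mathbb E[F_c;\,|h_c|\le1]\le2\sum_s\mathbb E\bigl[|x_s|^2;\,|h_s|\le1\bigr].$$
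Take $\gamma=\ln\tau-2\ln\ln\tau+5$. For large $\tau$,
$$2\Bigl(6000\gamma^2+\frac{32\tau}\gamma\Bigr)e^{-\gamma}=(64e^{-5}+o(1))\,\gamma\le\gamma-1.$$
Slots with $|h_s|\le1$ have coefficient at most 1 in the first term of (12). So the first two terms together are at most $\gamma\mathcal E'$. The coefficient of the last term is $O((\ln\tau)^4/\tau)$. Therefore $\mathcal I\le(\gamma+1+o(1))\mathcal E$, and (6) gives the claim.

(b) Condition (3) holds with $\lfloor\tau/(\ln\tau)^{3/b}\rfloor$ in place of $\tau$, where $b=2$ for $J_0$. Theorem 1 then gives the lower bound. If $|\rho(u)|=O(|u|^{-a})$ with $a>1/2$, then $T=O(\tau)$, and Theorem 2 gives the upper bound. The upper bound for $J_0$ is proved in the appendix. ∎

**Remark.** Reciprocity lets Alice measure a gain directly from Bob's pilots, which is the natural way to have CSI at the transmitter only. The variable $V_t$ accounts for this. Theorem 3(a) shows that reciprocity changes neither of the first two terms of $C$.

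## 4 Discussion

### 4.1 The exponent in the coherence number

The exponent 2 in (2) cannot be raised: for each $p>2$, the capacity $C$ is unbounded among channels with $\sup_t\sum_s|K_{st}|^p\le4$.

To see this, take an integer $n$ and an odd prime $q\ge n$. On $q$ bands and $n$ times, use in both directions the gains
$$h_k[i]=q^{-1/2}\sum_{j=0}^{q-1}u_j\,\omega^{ij^2+kj},$$
where $\omega$ is a primitive $q$th root of unity and the $u_j$ are i.i.d. $\mathcal{CN}(0,1)$. Fill the time-frequency plane with independent copies. Different bands at the same time are uncorrelated. Within a copy, gains at different times have correlation of modulus $q^{-1/2}$, by the Gauss sum. Hence $\sum_s|K_{st}|^p\le2+2nq^{1-p/2}$.

The gains at each time are a unitary transform of those at time 1. Pilots of energy $E_0$ per band, sent both ways at time 1, therefore give each terminal every gain up to noise of variance $1/E_0$. Fix $\gamma$. Let Alice send independent Gaussian symbols of small power $\epsilon$ wherever her estimate has squared modulus above $\gamma$.

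The information between one data symbol and Bob's corresponding output and estimate does not depend on $n$ or $q$. By lower semicontinuity, its ratio to the data energy has lower limit at least $\ln(1+\gamma\epsilon)/\epsilon$ as $E_0\to\infty$. Choose in turn $\epsilon$ small, $E_0$ large, $n$ large enough to make the pilot cost negligible, and $q$ large. This gives $C\ge\gamma-1$ with $\sum_s|K_{st}|^p\le4$.

### 4.2 What remains open

In the models of Theorem 3, paid CSI multiplies the capacity per unit energy by about the logarithm of the coherence time, however large the bandwidth. We have not determined $C$ exactly for any fixed channel with memory, and the constant 17 is not optimized. For block fading, a gap of $\ln\ln\ln\tau+O(1)$ remains. We also do not know whether the logarithmic factor in (2) can be dropped.

## Appendix: Proof of the Converse for the Jakes Spectrum

The function $J_0$ has spectral density $1/(\pi\sqrt{1-\xi^2})$ on $(-1,1)$, and its coherence number is infinite. We split it into parts with finite coherence numbers.

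Put $j_0=\lceil6\ln\ln\tau\rceil$. Let part $j_0$ be the restriction of the spectrum to $1-|\xi|>2^{-j_0}$. For $j>j_0$, let part $j$ be its restriction to $2^{-j}<1-|\xi|\le2^{1-j}$. Then
$$h=\sum_{j\ge j_0}a_ju^{(j)},$$
where the $u^{(j)}$ are independent unit-variance Gaussian fields, $a_{j_0}\le1$, and $a_j=O(2^{-j/4})$ for $j>j_0$.

The normalized spectral density of part $j$ has total variation $O(2^j)$. Its correlation function at lag $u$ is therefore $O(2^j/|u|)$, and its coherence number is $T_j=O(2^j\tau)$. Set
$$\gamma_j=\ln\tau+2\ln\ln\tau+2j,\qquad \Gamma=\Bigl(\sum_ja_j\sqrt{\gamma_j}\Bigr)^2,\qquad \delta=1/\gamma_{j_0}.$$
Since $\gamma_j/\gamma_{j_0}\le1+j-j_0$ and $2^{-j_0/4}\le1/\ln\tau$, we have $\Gamma\le\gamma_{j_0}+O(1)$. In particular, $\Gamma\le2\gamma_j$ for all $j$ when $\tau$ is large.

Include all the fields $u^{(j)}$ in the transcript, and take $m=1$. Call a slot $t$ strong if $|h_t|^2>\Gamma$. Assign it to an index $j$ that maximizes $|u_t^{(j)}|^2/\gamma_j$. Such an index exists almost surely, because these ratios tend to zero. With $g=|u_t^{(j)}|^2$, the triangle inequality gives
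$$1<\frac{|h_t|^2}{\Gamma}\le\frac g{\gamma_j},\qquad\text{and hence}\qquad |h_t|^2\le2g. \tag{13}$$

For this slot, define $K_s$, $F_c$, the watched levels, $\ell_t$, $R_t$ and $Z_c$ using the covariance of $u^{(j)}$ and this value of $g$. Lemma 4 holds for each $j$, with $T_j$ in place of $T$. The proof of Lemma 5 never uses $g=|h_c|^2$. Of $g$ and $d$ it needs only $g\ge\max(4,1/\delta)$ and $|d|^2\le4g$, so it applies with $d=a_j(\zeta-u_t^{(j)})$. The resulting $\tilde h$ is independent of $u_t^{(j)}$ and has the law of $h$ conditioned on $|u_t^{(j)}|\le1$.

In (10), use $\mathcal{CN}(0,|h_t|^2/\Gamma)$ after a switch. By (13), a strong slot that does not switch contributes at most $2\alpha_t+2Z_c$. One that switches contributes at most
$$6Z_c+\Gamma|x_t|^2+\frac{(g-\gamma_j)^2}{2\gamma_j^2}.$$
Thus (11) holds with $\gamma_j$ in place of $\gamma$. Averaging over $\{g>\gamma_j\}$ as before and summing over $j$ gives
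$$\mathcal I\le\Gamma\mathcal E'+\sum_j6001\,\gamma_j^2e^{-\gamma_j}T_j\,\mathcal E'+\sum_j5T_je^{-2\gamma_j}(\mathcal I+\mathcal E').$$
Here $\gamma_j^2e^{-\gamma_j}T_j=O(j^22^je^{-2j})$ is summable, and $\sum_jT_je^{-2\gamma_j}=O(1/\tau)$. Hence $\mathcal I\le(\gamma_{j_0}+O(1))\mathcal E$, and (6) gives $C\le\ln\tau+O(\ln\ln\tau)$. ∎
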